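# Two-sample survival testing from a published Kaplan–Meier plot: sharp resolution thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the comparison of two right-censored samples, of total size $n$, when only a picture of their Kaplan–Meier curves is available. The picture has of order $m$ pixels per side and shows no numbers at risk, event counts or censoring marks. The two censoring distributions are unknown and may differ. We prove that, on a typical pixel grid, the picture is asymptotically as good for testing as the individual records if and only if $m/n^{1/4}\to\infty$. Above this threshold we reproduce the log-rank, energy and kernel tests, together with their $p$-values, although a single pixel may be far taller than the standard error of the curves. If the guarantee must hold on every grid, the sharp threshold is $n^{1/3}$ for survival functions with non-vanishing curvature and $n^{1/2}$ in general. Under proportional hazards, a typical grid also yields the Cox estimator and its standard error when $m/n^{1/3}\to\infty$, even with digitization errors. This exponent cannot be lowered.

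## 1 Introduction

Clinical trials usually compare two lifetime distributions with the log-rank test. That test is efficient under proportional hazards, but it can miss delayed effects and crossing curves. For this reason, Matabuena and Madrid Padilla (2019) proposed omnibus tests based on the energy distance and the maximum mean discrepancy between two Kaplan–Meier estimators.

Their study raises a basic question. The trials that motivate it enter only through digitized figures, from which new patients are simulated under an assumed censoring law. Their $V$-statistics depend only on the two plotted curves, whereas their permutation calibration needs the individual records. Can such tests be applied, validly and without loss of power, to the published trial itself?

The usual response is to reconstruct the records. Parmar et al. (1998) and Tierney et al. (2007) derive hazard ratios from the curves, using a risk table or an assumed pattern of censoring. Guyot et al. (2012) invert the Kaplan–Meier equations, and find that accurate hazard ratios require numbers at risk or event totals. Such reconstructions are now routine in meta-analysis and in comparisons of survival tests (Dormuth et al., 2022). Recent work automates them (Zhao et al., 2025), uses censoring marks (Lang et al., 2025), imposes pixel tolerances (Ke et al., 2026), or addresses the censoring that a risk table leaves unidentified (Tai et al., 2026). Closest to us, Liu, Rich and Hanley (2014) read the numbers at risk from the heights of single steps in vector graphics, and analyse the rounding error. To our knowledge, no earlier result gives the resolution at which valid and efficient inference from a plot becomes possible.

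There are two apparent obstacles. Single steps have height of order $1/n$, so they are invisible when $m\ll n$. Moreover, when $m\ll\sqrt n$ the rounding error exceeds the sampling error. We show that both can be overcome. Averaging along the curves measures the gap between them to a small fraction of a pixel. The roughness of this gap then reveals the only function of the censoring laws that a two-sample test needs.

Several ideas come from other fields. Our variance calculation follows Kendall (1948) on randomly placed lattices; see Cheng et al. (1994) for thin strips. The use of rational tangents goes back to Jarník (1926) and Bambah and Chowla (1947). Estimating a variance from rounded or locally averaged increments is familiar from Delattre and Jacod (1997) and Jacod et al. (2009). Korostelev and Tsybakov (1993) contrast regular and random designs in image reconstruction.

### 1.1 Summary of results

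Group $j\in\{0,1\}$ has $n_j$ subjects, and $n=n_0+n_1$. The lifetimes $T_{j,i}$ and censoring times $C_{j,i}$ are mutually independent, and each is identically distributed within its group. The lifetimes have survival function $S_j$, hazard $\lambda_j$ and cumulative hazard $\Lambda_j$. We scale the plotted time window to $[0,1]$ and censor all records at time $1$. The supremum norm on $[0,1]$ is $\|\cdot\|$.

A *grid* has columns $t_i=i/m$, a vertical scale $b\in[m,2m]$ and an offset $v\in[0,1)$, where $m=m_n\to\infty$. Let $\hat S_j$ be the Kaplan–Meier estimator. The *plot* consists of $n$, $m$, $b$, $v$ and the integers
$$R_{j,i}=\lfloor b\hat S_j(t_i)+v\rfloor\qquad(j=0,1;\ i=0,\dots,m).$$
Thus it records the pixels through which each curve passes.

The grid is *typical* if $(b,v)$ is uniform on $[m,2m]\times[0,1)$ and independent of the data. By Markov's inequality, convergence in probability on a typical grid gives convergence on all but a vanishing fraction of grids. An *arbitrary* grid is any deterministic sequence $(b,v)$.

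We consider three regimes, each with an exponent $\gamma$.

| Regime | Grid | Survival function $S_0$ | $\gamma$ |
|---|---|---|---|
| (i) | typical | no smoothness of the hazard | $1/4$ |
| (ii) | arbitrary | non-vanishing curvature | $1/3$ |
| (iii) | arbitrary | no smoothness of the hazard | $1/2$ |

Under the conditions of Section 2, we prove the following.

- If $m/n^\gamma\to\infty$, explicit functions of the plot reproduce the weighted log-rank, energy and kernel tests. They have the correct asymptotic level under unequal censoring. The energy and kernel tests are consistent against every fixed alternative.
- If $m=O(n^\gamma)$, every test based on the plot loses power relative to the log-rank test. If $m=o(n^\gamma)$, all local power is lost. In regime (i), this happens at every fixed null model.
- On a typical grid, the critical exponent for estimating a fixed hazard ratio is $1/3$. The same exponent governs testing when the pixels are read with independent errors.

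### 1.2 Outline

Section 2 recalls the statistics to be recovered. Section 3 constructs their counterparts from the plot. Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Background on two-sample statistics

We allow all distributions to depend on $n$, so that our results are uniform. We always assume that, for some constant $A$ that need not be known,
$$n_j\ge n/A,\qquad 1/A\le\lambda_j\le A\ \text{ on }[0,1],\qquad \Pr(C_{j,1}\ge1)\ge1/A. \tag{1}$$
Nothing else is assumed about censoring. Regime (ii) also requires $S_0\in C^2[0,1]$ and $1/A\le|S_0''|\le A$. This holds, for example, for exponential lifetimes.

A sequence of models is

- *null* if $\lambda_1=\lambda_0$;
- *local* if $\|\lambda_1-\lambda_0\|\le A/\sqrt n$;
- *proportional* if $\lambda_1=\theta\lambda_0$ for a number $\theta=\theta_n$;
- *fixed* if the distributions do not depend on $n$ and $n_0/n$ converges.

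Let $N_j$ count the observed events in group $j$, and let $Y_j$ be the number at risk. Put $N=N_0+N_1$, $Y=Y_0+Y_1$ and $y_j=EY_j/n$. The gap between the curves and the associated variance process are
$$D_n=\sqrt n(\hat S_0-\hat S_1),\qquad V_n(t)=n\sum_{j}\int_0^t\frac{dN_j}{Y_j^2}.$$
The log-rank score and information processes are
$$U_n(t)=\frac1{\sqrt n}\int_0^t\frac{Y_0\,dN_1-Y_1\,dN_0}{Y},\qquad I_n(t)=\frac1n\int_0^t\frac{Y_0Y_1}{Y^2}\,dN.$$
For a fixed weight $w$ of bounded variation with $\int_0^1w^2>0$, the weighted log-rank statistic is
$$Z_n^w=\int_0^1 w\,dU_n\Big/\Big(\int_0^1 w^2\,dI_n\Big)^{1/2}.$$
We write $Z_n$ when $w=1$.

Next, for a bounded and almost everywhere positive function $\nu$, let
$$\mathcal T(f)=\int_{\mathbb R}\Big|\int_0^1e^{\mathrm i\omega t}f(t)\,dt\Big|^2\nu(\omega)\,d\omega .$$
This is a continuous, strictly positive quadratic form on $L^2[0,1]$. If $\nu=1/\pi$, then $\mathcal T(S_0-S_1)=2\int_0^1(S_0-S_1)^2$ is the energy distance between the laws of $\min(T_{j,1},1)$ (Székely and Rizzo, 2013). If $\nu(\omega)/\omega^2$ is the spectral density of a Gaussian or Laplacian kernel, it is their squared maximum mean discrepancy (Gretton et al., 2012).

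Unlike Matabuena and Madrid Padilla (2019), we keep the surviving mass at the end of the window. Renormalizing would hide distribution functions that are proportional on the window.

Let $\zeta$ be a standard Brownian motion, and define
$$p(f,S,V)=\Pr\nolimits_\zeta\{\mathcal T(S\cdot\zeta\circ V)\ge\mathcal T(f)\}.$$
The $p$-value of the energy or kernel test, computed from the records, is $p_n=p(D_n,\hat S_0,V_n)$.

Finally, take a null sequence with hazard $\lambda$ and a function $h$ of bounded variation. The least favourable alternative with log hazard ratio $h/\sqrt n$ keeps the censoring laws and has
$$\lambda_0=\lambda\exp\Big(-\frac h{\sqrt n}\frac{y_1}{y_0+y_1}\Big),\qquad \lambda_1=\lambda\exp\Big(\frac h{\sqrt n}\frac{y_0}{y_0+y_1}\Big), \tag{2}$$
where $y_j$ is computed under the null. We write $E_h$ and $\Pr_h$ under (2), so that $h=0$ is the null.

## 3 Methodology

The pixel centres give $\bar S_j(t_i)=(R_{j,i}+\tfrac12-v)/b$. We extend this by $\bar S_j(t)=\bar S_j(t_{\lfloor mt\rfloor})$. Any undefined quantity below is set to zero; the proofs show that this does not affect the limits.

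### 3.1 Reading the gap between the curves

We use one of three estimates $\tilde D$ of $D_n$.

**Counting, for regime (i).** Divide the columns into $\ell$ consecutive groups whose sizes differ by at most one. Let $\operatorname{av}f(t)$ be the mean of $f(t_i)$ over the group containing $\lfloor mt\rfloor$. Set
$$\tilde D=\sqrt n\operatorname{av}(\bar S_0-\bar S_1).$$
This is a rescaled, signed count of the pixels between the curves.

**Vernier reading, for regime (ii).** Let $H=\lfloor\sqrt m\rfloor$ and let $q$ be a positive integer. For $0\le i\le m-H$, call $J=\{i,\dots,i+H-1\}$ a *vernier window* if
$$\hat s_J:=\frac{R_{0,i+H}-R_{0,i}}H\in\frac1q\mathbb Z+\Big[\frac qH,\frac{3q}H\Big].$$
In such a window, the curve crosses a family of lattice lines at a very small angle. A small vertical shift therefore moves the crossings by many columns. Let $\tilde D(t)$ be the mean of $\sqrt n(\bar S_0-\bar S_1)$ over the vernier window nearest to $mt$.

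**Direct reading, for regime (iii).** Set $\tilde D=\sqrt n(\bar S_0-\bar S_1)$. We also use this reading in regime (ii) when $m>n^{4/7}$.

### 3.2 Construction of statistics

Under the null, $D_n/S_0$ is approximately a martingale with variance $dV=(1/y_0+1/y_1)\,d\Lambda_1$. The log-rank test weights its increments by $(1/y_0+1/y_1)^{-1}=d\Lambda_1/dV$. The quadratic variation of the gap therefore supplies both the calibration and the efficient weights. The two numbers at risk are never needed separately.

Put $\tilde W=\tilde D/\bar S_0$ and $\tilde\Lambda=-\log\bar S_1$. Divide $[0,1]$ into $K$ equal blocks $J_k$, and divide each block into $K^2$ equal cells. Writing $f(J)$ for the increment of $f$ over an interval $J$, define
$$\tilde V_k=\sum_{\text{cells }J\subset J_k}\tilde W(J)^2,\qquad \tilde\rho_k=\frac{\tilde\Lambda(J_k)}{\tilde V_k},$$
$$\tilde V(t)=\sum_{k\le Kt}\tilde V_k,\qquad \tilde U(t)=\sum_{k\le Kt}\tilde\rho_k\tilde W(J_k),\qquad \tilde I(t)=\sum_{k\le Kt}\tilde\rho_k\tilde\Lambda(J_k). \tag{3}$$
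Our tests use
$$\tilde Z^w=\int_0^1 w\,d\tilde U\Big/\Big(\int_0^1 w^2\,d\tilde I\Big)^{1/2},\qquad \tilde p=p(\tilde D,\bar S_0,\tilde V).$$

To estimate a hazard ratio that may be far from one, put $\bar\Lambda_j=\operatorname{av}(-\log\bar S_j)$ and $\tilde\theta=\bar\Lambda_1(1)/\bar\Lambda_0(1)$. Apply (3) with $\tilde W=\sqrt n(\bar\Lambda_1-\tilde\theta\bar\Lambda_0)$ and $\tilde\Lambda=\bar\Lambda_1$. The estimated log hazard ratio and its standard error are
$$\tilde\beta=\log\tilde\theta+\frac{\tilde U(1)}{\sqrt n\,\tilde I(1)},\qquad \widetilde{\mathrm{se}}=\{n\tilde I(1)\}^{-1/2}. \tag{4}$$

### 3.3 Selection of tuning parameters

Each reading has an accuracy $r$, and we take $K=\lfloor r^{-1/3}\rfloor$.

| Reading | Parameter | $r$ |
|---|---|---|
| counting | $\ell=\lfloor\min(L,m,n)^{2/5}\rfloor$ | $\ell^{-1/4}$ |
| vernier | $q=\lfloor(m^{3/2}/\sqrt n)^{1/3}\rfloor$ | $q^{-1/4}$ |
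| direct | none | $\sqrt n/m+n^{-1/8}$ |

Here $L=m^2/\sqrt n$, except in Theorem 3, where $L=m^3/n$. These choices depend only on $m$ and $n$.

## 4 Theory

We call the plot *lossless* in a regime if some functions $\tilde D,\tilde V,\tilde U,\tilde I$ of the plot satisfy
$$\|\tilde D-D_n\|+\|\tilde V-V_n\|+\|\tilde U-U_n\|+\|\tilde I-I_n\|=o_P(1) \tag{5}$$
along every local sequence, and every sequence of grids, allowed in that regime.

**Theorem 1.** *In each of the regimes (i)–(iii), the plot is lossless if and only if $m/n^\gamma\to\infty$. In that case, the statistics of Section 3 satisfy (5).*

The area between the curves has order $n^{-1/2}$, and a pixel has area of order $m^{-2}$. In regime (i), it is therefore enough that many pixels lie between the curves. The curves may still coincide in almost every column.

**Corollary 1.** *In each regime, suppose that $m/n^\gamma\to\infty$.*

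*(a) Along every local sequence, $\tilde Z^w-Z_n^w=o_P(1)$ and $\tilde p-p_n=o_P(1)$. Along every null sequence, $\tilde Z^w$ is asymptotically standard normal and $\tilde p$ is asymptotically uniform.*

*(b) In every fixed model with $S_0\ne S_1$ on $[0,1]$, we have $\tilde p=o_P(1)$.*

*(c) Take a fixed null model and any tests $\phi_n$ based on the records such that $E_h\phi_n$ converges for every $h$. Then there are tests $\tilde\phi_n$ based on the plot, possibly depending on the null model, with $\lim E_h\tilde\phi_n=\lim E_h\phi_n$ for every $h$.*

The necessity in Theorem 1 follows from a stronger statement about power. It applies even to tests that know the null model. Let $z$ be the upper $\alpha$-quantile of the standard normal law, where $0<\alpha<1$.

**Theorem 2.** *In each regime, suppose that $m=O(n^\gamma)$. There are a null sequence and grids, allowed in that regime, with the following properties.*

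*(a) For every constant $h>0$ and all tests $\phi_n$ based on the plot with $\limsup E_0\phi_n\le\alpha$,*
$$\limsup E_h\phi_n<\lim\Pr\nolimits_h(Z_n>z).$$

*(b) If $m=o(n^\gamma)$, the total variation distance between the laws of the plot under $\Pr_0$ and $\Pr_h$ tends to zero for every $h$.*

*In regime (i), every fixed null model has these properties.*

Our last result treats estimation and imperfect digitization. By *digitization errors* we mean that $R_{j,i}$ is replaced by $R_{j,i}+\varepsilon_{j,i}$. The errors are centred, have uniformly bounded fourth moments, and are independent of each other, of the data and of the grid. Let $\hat\beta$ and $\widehat{\mathrm{se}}$ be the Cox estimator and its usual standard error, computed from the records.

**Theorem 3.** *Let the grid be typical.*

*(a) Suppose that $m/n^{1/3}\to\infty$. With or without digitization errors, the plot is lossless, and along every proportional sequence*
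$$\sqrt n(\tilde\beta-\hat\beta)=o_P(1),\qquad \widetilde{\mathrm{se}}/\widehat{\mathrm{se}}=1+o_P(1).$$

*(b) Suppose that $m^3\log n=o(n)$. Even without errors, no estimator based on the plot is $\sqrt n$-consistent for $\theta$ along all proportional sequences.*

*(c) Suppose that $m^3=o(n)$ and the errors are standard normal. Any test based on the plot with asymptotic level $\alpha$ along all null sequences has asymptotic power at most $\alpha$ along some proportional sequence with $\theta=e^{1/\sqrt n}$.*

## 5 Final remarks

Recovering a two-sample analysis needs much less resolution than recovering the patients. A plot in which no individual step can be seen may still determine the tests, the Cox estimate and its standard error to first order. No risk table or model for censoring is required.

The results are asymptotic. We chose the tuning parameters to keep the proofs short, and practical choices would need a numerical study. Condition (1) excludes flat stretches of the survival functions and the extreme end of follow-up. Under fixed non-proportional alternatives, we prove consistency of the omnibus tests but do not recover standard errors. Finally, parts (a) and (b) of Theorem 3 determine the exponent but leave a factor $(\log n)^{1/3}$ between them.

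## Appendix A. Theoretical results: upper bounds

Below, $c$ and $C$ are positive constants that do not depend on $n$. Orders in probability for functions are uniform on $[0,1]$.

### A.1 Statistics computed from the records

We use standard counting process theory (Andersen et al., 1993). In particular, by Lenglart's inequality, a martingale starting at zero whose predictable variation at time $1$ is $O_P(a_n^2)$ has supremum norm $O_P(a_n)$.

The functions $y_j$ are strictly decreasing and lie in $[c,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $Y_j/n=y_j+O_P(n^{-1/2})$. Define the martingales
$$M_j(t)=N_j(t)-\int_0^tY_j\,d\Lambda_j,\qquad B_j(t)=n^{-1/2}\int_0^t\frac{dM_j}{y_j}.$$
Since $-\log\hat S_j=\int dN_j/Y_j+O_P(1/n)$, Lenglart's inequality yields
$$\sqrt n(-\log\hat S_j-\Lambda_j)=B_j+O_P(n^{-1/2}),\qquad \sqrt n(\hat S_j-S_j)=-S_jB_j+O_P(n^{-1/2}). \tag{A.1}$$

An increment of $\sqrt nB_j$ over an interval of length $\eta$ is a sum of independent, bounded, centred variables, each of variance at most $C\eta$. For $\eta\ge1/n$, the increment of $B_j$ therefore has fourth moment at most $C\eta^2$. Applying Doob's inequality on $\lceil1/\eta\rceil$ intervals gives
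$$\|B_j\|=O_P(1),\qquad \sup_{|t-s|\le\eta}|B_j(t)-B_j(s)|=O_P(\eta^{1/4})\quad(1/n\le\eta\le1). \tag{A.2}$$
By (A.1), the same bounds hold for $\sqrt n(\hat S_j-S_j)$. Along local sequences they also hold for $\sqrt n(\hat S_1-S_0)$, because $\sqrt n(S_1-S_0)$ is uniformly Lipschitz.

Take $\theta=1$ when treating local sequences, and let $\theta$ be the hazard ratio when treating proportional ones. Put
$$B=B_1-\theta B_0,\qquad \rho=\Big(\frac1{y_1}+\frac\theta{y_0}\Big)^{-1},\qquad V(t)=\int_0^t\frac{d\Lambda_1}\rho,\qquad I(t)=\int_0^t\rho\,d\Lambda_1 .$$
The function $\rho$ is strictly decreasing and lies in $[c,1]$.

Along local sequences, $\Gamma=\sqrt n(\Lambda_1-\Lambda_0)$ is uniformly Lipschitz, and
$$\begin{gathered}D_n=S_0(B+\Gamma)+O_P(n^{-1/2}),\qquad U_n=\int_0^\cdot\rho\,d(B+\Gamma)+o_P(1),\\ V_n=V+o_P(1),\qquad I_n=I+o_P(1).\end{gathered} \tag{A.3}$$
The first relation follows from (A.1). For the others, substitute $dN_j=dM_j+Y_j\,d\Lambda_j$, replace $Y_j/n$ by $y_j$, and bound the martingale remainders by Lenglart's inequality.

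Write the hazards in (2) as $\lambda e^{h_j/\sqrt n}$. Under the null, the likelihood ratio $\mathcal L_h$ of the records satisfies
$$\begin{aligned}\log\mathcal L_h&=\sum_j\int_0^1\Big\{\frac{h_j}{\sqrt n}\,dN_j-(e^{h_j/\sqrt n}-1)Y_j\lambda\,dt\Big\}\\&=\int_0^1h\rho\,dB-\frac12\int_0^1h^2\,dI+o_P(1).\end{aligned} \tag{A.4}$$
In particular, the alternatives (2) are contiguous to the null.

### A.2 Counting on a typical grid

Let $\psi(x)=x-\lfloor x\rfloor-\frac12$, so that
$$\bar S_j(t_i)=\hat S_j(t_i)-\psi(b\hat S_j(t_i)+v)/b. \tag{A.5}$$
Take $S\in\{S_0,S_1\}$ and $\hat S\in\{\hat S_0,\hat S_1\}$ such that $\sqrt n(\hat S-S)$ satisfies the bounds (A.2). For deterministic weights $a_i\in[0,C]$ and a group of columns $G$, define
$$\Psi_G(x)=\frac1{|G|}\sum_{i\in G}a_i\,\psi(bS(t_i)+bx+v),\qquad \hat\Psi_G=\frac1{|G|}\sum_{i\in G}a_i\,\psi(b\hat S(t_i)+v).$$

**Lemma 1.** *On a typical grid, with $1\le\ell\le\min(m,n)$,*
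$$\frac{\sqrt n}m\max_G|\hat\Psi_G-\Psi_G(0)|=O_P\big(\ell^{-1/4}+\ell\,(m^2/\sqrt n)^{-1/2}\big), \tag{A.6}$$
$$\frac{\sqrt n}m\max_G|\hat\Psi_G|=O_P\big(\ell^{-1/4}+\ell\,(m^3/n)^{-1/2}\big). \tag{A.7}$$

*Proof.* Write $e(x)=e^{2\pi\mathrm ix}$ and $F_k(b)=\sum_{i\in G}a_i\,e(kbS(t_i))$ for integers $k\ne0$. By (1), the numbers $kmS(t_i)$ are at least $c$ apart.

Choose an integrable $\varphi\ge0$ with $\varphi\ge1$ on $[1,2]$ whose Fourier transform is supported in $(-c,c)$. A multiple of a dilated Fejér kernel will do. The cross terms then integrate to zero, so
$$E|F_k(b)|^2\le\int\varphi(u)|F_k(mu)|^2\,du=\Big(\int\varphi\Big)\sum_{i\in G}a_i^2\le C|G|.$$

The $k$th Fourier coefficient of $\psi$ has modulus $1/(2\pi|k|)$, and $\psi$ has mean zero. Also, $|e(kbx)-1|\le\min(2,4\pi m|kx|)$. Parseval's identity in $v$ therefore gives, for each deterministic $x$,
$$\begin{gathered}E\Psi_G(x)^2\le\frac C{|G|},\\ E\{\Psi_G(x)-\Psi_G(0)\}^2\le\frac C{|G|}\sum_{k\ge1}\min(k^{-2},m^2x^2)\le\frac{Cm|x|}{|G|}.\end{gathered} \tag{A.8}$$

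Let $x_G^-$ and $x_G^+$ be the minimum and maximum of $\hat S-S$ over the columns of $G$. Uniformly in $G$, they are $O_P(n^{-1/2})$ and differ by $O_P(n^{-1/2}\ell^{-1/4})$. Since $x-\psi(x)$ is non-decreasing,
$$\Psi_G(x_G^+)-Cm(x_G^+-x_G^-)\le\hat\Psi_G\le\Psi_G(x_G^-)+Cm(x_G^+-x_G^-).$$

The grid is independent of the records, so (A.8) applies to $x_G^\pm$ conditionally on them. Summing over the $\ell$ groups, with $|G|\ge cm/\ell$, we obtain
$$\max_{G,\pm}|\Psi_G(x_G^\pm)-\Psi_G(0)|=O_P(\ell n^{-1/4}),\qquad \max_{G,\pm}|\Psi_G(x_G^\pm)|=O_P(\ell m^{-1/2}).$$
Multiplying by $\sqrt n/m$ proves both claims. ∎

### A.3 Accuracy of the three readings

**Lemma 2.** *In each regime, if $m/n^\gamma\to\infty$, then $r\to0$ and $\tilde D=D_n+O_P(r)$ along local sequences.*

*Proof.* That $r\to0$ is clear from Section 3.3.

*Direct reading.* The rounding error is $O(\sqrt n/m)$. Eventually $1/m\le n^{-1/2}$, so (A.2) bounds the error between columns by $O_P(n^{-1/8})$.

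*Counting.* Apply (A.6) to both curves, with $S=S_0$ and $a_i=1$. The term $\Psi_G(0)$ is the same for both, so it cancels when we subtract the two versions of (A.5). Since $\ell L^{-1/2}\le\ell^{-1/4}$, we get $\tilde D=\operatorname{av}D_n+O_P(r)$. By (A.2), this equals $D_n+O_P(r)$.

*Vernier reading.* Here $m\le n^{4/7}$, so $q\to\infty$ and $q^2\le m^{5/12}=o(H)$. Let $g(x)=bS_0(x/m)+v$ on $[0,m]$. Then $c/m\le|g''|\le C/m$.

Over $H$ columns, $g'$ varies by $O(1/H)$. By (A.2), $b(\hat S_0-S_0)$ varies by $O_P(m^{7/8}n^{-1/2})=O_P(1)$, uniformly over all windows. Hence there is a random $\Xi\ge1$, with $\Xi=O_P(1)$, such that every window $J=\{i,\dots,i+H-1\}$ satisfies
$$|\hat s_J-g'(x)|\le\Xi/H\qquad(i\le x\le i+H).$$
We work on the event $\Xi\le q/2$, whose probability tends to one.

If $[i,i+H]$ contains a point with $g'(x)\in q^{-1}\mathbb Z+2q/H$, then $J$ is a vernier window. By the lower bound on $|g''|$, every subinterval of length $Cm/q$ contains such a point. So the window used for $\tilde D(t)$ lies within time $C/q$ of $t$.

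We claim that, for every vernier window $J$ and every real $d$,
$$\frac1H\sum_{i\in J}\big(\lfloor g(i)+d\rfloor-\lfloor g(i)\rfloor\big)=d+O\Big(\frac{\Xi|d|}q+\frac{q^2}H\Big). \tag{A.9}$$
After removing the integer part of $|d|$, the sum counts, up to sign, the visits of $g(i)$ modulo $1$ to an arc of length $d'=|d|-\lfloor|d|\rfloor$.

Write $\hat s_J=p/q+\sigma$, with $p\in\mathbb Z$ and $q\le H\sigma\le3q$. Put $\epsilon=\Xi/q$, so that $1/q\le\epsilon\le1/2$. Fix a residue class $i_0+kq$ in $J$. It has $H/q+O(1)$ elements. The numbers $g(i_0+kq)-kp$ agree with $g(i_0+kq)$ modulo $1$, and they increase in steps between $q\sigma(1-\epsilon)$ and $q\sigma(1+\epsilon)$.

These numbers therefore cross $H\sigma(1+O(\epsilon))$ integer translates of the arc completely, and at most two partly. Each complete crossing contributes $d'(1+O(\epsilon))/(q\sigma)+O(1)$ visits. The same upper bound holds for a partial crossing. The class thus contributes
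$$\frac{Hd'}q(1+O(\epsilon))+O(q)$$
visits. Summing over the $q$ classes proves (A.9).

Now $R_{j,i}=\lfloor g(i)+b(\hat S_j-S_0)(t_i)\rfloor$. The left side of (A.9) is monotone in $d$. We can therefore bound the mean of $R_{j,i}-\lfloor g(i)\rfloor$ from both sides by taking for $d$ the extreme values of $b(\hat S_j-S_0)$ on $J$. Subtracting the results for the two curves and using (A.2) gives
$$\tilde D-D_n=O_P\big(q^{-1/4}+q^{-1}+q^2\sqrt n\,m^{-3/2}\big)=O_P(q^{-1/4}).\qquad∎$$

### A.4 Recovering the weights from the roughness of the gap

**Lemma 3.** *Consider a local or proportional sequence, and let $n^{-1/2}\le r\to0$. Suppose that*
$$\tilde W=B+\Gamma+O_P(r),\qquad \tilde\Lambda=\Lambda_1+O_P(r),$$
*where $\Gamma$ is any random function with Lipschitz constant $O_P(1)$. Then the processes (3) satisfy*
$$\tilde V=V+o_P(1),\qquad \tilde I=I+o_P(1),\qquad \tilde U=\int_0^\cdot\rho\,d(B+\Gamma)+o_P(1).$$

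*Proof.* Note that $r\le K^{-3}$ and $K^3\le\sqrt n$. Put $V_k=V(J_k)$, which lies in $[c/K,C/K]$. Let $\Sigma_k$ be the sum of the squared increments of $B$ over the cells of $J_k$. Then
$$E\Sigma_k=\int_{J_k}\Big(\frac{\lambda_1}{y_1}+\frac{\theta^2\lambda_0}{y_0}\Big)dt=V_k\{1+O(n^{-1/2})\}.$$

Write $\Sigma_k=n^{-1}|\sum_{i=1}^nx_i|^2$, where $x_i\in\mathbb R^{K^2}$ contains the cell increments of the contribution of subject $i$ to $\sqrt nB$. These vectors are independent and centred. They satisfy $|x_i|\le C$, because each contribution has bounded total variation. Their covariance matrices are diagonal, with entries at most $CK^{-3}$. Therefore
$$\operatorname{Var}\Sigma_k=\frac1{n^2}\Big\{\sum_i\operatorname{Var}|x_i|^2+4\sum_{i<i'}E(x_i\cdot x_{i'})^2\Big\}\le\frac C{nK}+\frac C{K^4}\le\frac C{K^4}.$$
It follows that $E\sum_k(\Sigma_k/V_k-1)^2\le C/K$.

The triangle inequality in $\mathbb R^{K^2}$ gives
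$$\max_k|\tilde V_k^{1/2}-\Sigma_k^{1/2}|=O_P\{K(r+K^{-3})\}=O_P(K^{-2}).$$
Also, $\tilde\Lambda(J_k)/\Lambda_1(J_k)=1+O_P(K^{-2})$ uniformly in $k$. With $\rho_k=\Lambda_1(J_k)/V_k$, we conclude that
$$\sum_k(\tilde V_k/V_k-1)^2+\sum_k(\tilde\rho_k-\rho_k)^2=O_P(1/K). \tag{A.10}$$

Let $\rho^K$ equal $\rho_k$ on $J_k$. Each $\rho_k$ is a weighted harmonic mean of the monotone function $\rho$ over $J_k$. Hence
$$\int_0^1|\rho^K-\rho|+\int_0^1(\rho^K-\rho)^2\le C/K. \tag{A.11}$$
The claims for $\tilde V$ and $\tilde I$ follow from (A.10) and (A.11).

For $\tilde U$ we make four replacements, each uniformly in $t$.

1. Replace $\tilde\rho_k$ by $\rho_k$. Since $\sum_k\tilde W(J_k)^2=O_P(1)$, the Cauchy–Schwarz inequality and (A.10) bound the error by $O_P(K^{-1/2})$. No independence between weights and increments is needed.
2. Replace $\tilde W$ by $B+\Gamma$. The error is $O_P(Kr)$.
3. Add the incomplete last block, obtaining $\int_0^t\rho^K\,d(B+\Gamma)$. By (A.2), the error is $O_P(K^{-1/4})$.
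4. Replace the deterministic function $\rho^K$ by $\rho$. By (A.11), Doob's inequality for $B$ and the Lipschitz bound for $\Gamma$, the error is $O_P(K^{-1/2})$. ∎

### A.5 Proof of sufficiency in Theorem 1

For each reading, $\bar S_j=S_j+O_P(1/m+n^{-1/2})=S_j+O_P(r)$. Lemma 2 and (A.3) then give $\tilde W=B+\Gamma+O_P(r)$ and $\tilde\Lambda=\Lambda_1+O_P(r)$. Lemma 3 and (A.3) yield (5). ∎

### A.6 Proof of Corollary 1

(a) Integration by parts and (5) give $\tilde Z^w-Z_n^w=o_P(1)$. Under the null, (A.3) and the Lindeberg theorem give the normal limit.

For the $p$-values, it suffices to consider subsequences along which the uniformly Lipschitz functions $S_0$, $V$ and $\Gamma$ converge uniformly. We denote their limits by the same letters. The martingale central limit theorem gives $B\Rightarrow\zeta\circ V$.

The variable $\mathcal T(S_0\cdot\zeta\circ V)$ is a weighted sum of independent $\chi^2_1$ variables with at least one positive weight. Its distribution function $F$ is therefore continuous. By Pólya's theorem, both reference distribution functions converge uniformly to $F$ in probability. So $\tilde p$ and $p_n$ both equal $1-F(\mathcal T(D_n))+o_P(1)$. Under the null, this is asymptotically uniform.

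(b) With probability tending to one, each reading averages over times within $O(r)$ of $t$. For the vernier reading, note that the windows were located using group $0$ only. Hence $\tilde D/\sqrt n=S_0-S_1+O_P(r)$, and $\mathcal T(\tilde D)/n$ has a positive limit.

Moreover, $\tilde W/\sqrt n$ is within $O_P(r)$ of a fixed Lipschitz function. Thus
$$\tilde V(1)/n=O_P\{K^3(r+K^{-3})^2\}=o_P(1).$$
The reference variable has conditional mean at most $C\tilde V(1)$. Markov's inequality gives $\tilde p=o_P(1)$.

(c) Under the null, $\tilde U$ converges weakly to a continuous Gaussian martingale $U$. We write $I$ for its variance function. Along a subsequence, $(\phi_n,\tilde U)\Rightarrow(\phi,U)$. Put $f(U)=E(\phi\mid U)$.

In (A.4), we may replace $\int h\rho\,dB$ by $\int h\,d\tilde U$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then gives
$$\lim E_h\phi_n=E\Big[f(U)\exp\Big(\int_0^1 h\,dU-\frac12\int_0^1 h^2\,dI\Big)\Big].$$
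Choose continuous functions $f_k$ with values in $[0,1]$ such that $E|f_k(U)-f(U)|\to0$. If $k_n\to\infty$ slowly enough, then $(f_{k_n}(\tilde U),\tilde U)\Rightarrow(f(U),U)$ along the whole sequence. By the same lemma, $\tilde\phi_n=f_{k_n}(\tilde U)$ has the required limits. ∎

## Appendix B. Theoretical results: lower bounds for testing

### B.1 Survival curves that avoid the grid

Define the *clearance* of a survival function $S$ by
$$\Delta=b^{-1}\min_{0\le i\le m}\operatorname{dist}(bS(t_i)+v,\mathbb Z).$$
If $|\hat S_j(t_i)-S(t_i)|<\Delta$, then $\hat S_j$ and $S$ occupy the same pixel in column $i$.

**Lemma 4.** *In regime (i), every $S$ satisfies $\Pr(\Delta\le x)\le8m^2x$. In regimes (ii) and (iii), there are allowed survival functions and grids with $\Delta\ge cm^{-3/2}$ and $\Delta\ge c/m$, respectively, for all large $m$. Their hazards converge uniformly as $m\to\infty$.*

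*Proof.* In regime (i), use a union bound over the columns and the uniform law of $v$. In regime (iii), take $S(t)=1-t/2$, $b=2m$ and $v=1/2$.

In regime (ii), we perturb a parabola twice. The first perturbation isolates the lattice points near the curve. The second moves the curve away from them. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$, with $0\le\chi\le1=\chi(0)$. Put
$$\kappa=\sup|\chi''|,\qquad Q=(m/\kappa)^{1/4},\qquad d=c_1m^{-1/2},\qquad c_1=\tfrac1{20}\min(1,\kappa^{-3/2}).$$

*First perturbation.* Define
$$g^*(s)=2m(s+\tfrac12)^2+\sum_{p/q}a_{p/q}\,\chi\big(Q^2(s-p/q)\big),$$
where the sum runs over reduced fractions with $1\le q\le Q$. Distinct fractions are at least $Q^{-2}$ apart, so the bumps have disjoint supports. We can therefore choose $|a_{p/q}|\le\frac12$ such that $qg^*(p/q)\in\mathbb Z+\frac12$ for every such fraction.

We have $3m\le(g^*)''\le5m$. The Legendre transform $g_1(x)=\sup_s\{sx-g^*(s)\}$ is therefore smooth, and
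$$\frac1{5m}\le g_1''\le\frac1{3m},\qquad g_1'(x)=-\frac12+\frac x{4m}+O(m^{-1/2}),\qquad \min_x\{g_1(x)-sx\}=-g^*(s).$$

We claim that distinct integers $i$ with $\operatorname{dist}(g_1(i),\mathbb Z)\le3d$ are more than $Q$ apart. Suppose instead that $i<i'\le i+Q$, and that $g_1(i)$ and $g_1(i')$ are within $3d$ of integers $k$ and $k'$. Write $(k'-k)/(i'-i)=p/q$ in lowest terms, and put
$$\Phi(x)=g_1(x)-k-p(x-i)/q.$$
Then $q\le Q$, so $\min\Phi\in q^{-1}(\mathbb Z+\frac12)$.

By the mean value theorem, some $\xi\in(i,i')$ has $|\Phi'(\xi)|\le6d/q$. Comparison with the chord gives $|\Phi(\xi)|\le3d+Q^2/m$. Strong convexity gives
$$0\le\Phi(\xi)-\min\Phi\le\tfrac52m\,\Phi'(\xi)^2\le90c_1^2/q^2.$$
Hence
$$\tfrac12\le q|\min\Phi|\le3dQ+Q^3/m+90c_1^2\le0.225+o(1).$$
This is impossible for large $m$, which proves the claim.

*Second perturbation.* Let
$$g(x)=g_1(x)+2d\sum_i\chi\big((x-i)/Q\big),$$
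where the sum runs over the integers with $\operatorname{dist}(g_1(i),\mathbb Z)<d$. By the claim, these bumps have disjoint supports.

At the centre of a bump, $g$ lies in $(d,3d)$ modulo $1$. At any other integer in its support, $g_1$ is more than $3d$ from $\mathbb Z$ and is moved by at most $2d$. Thus $\operatorname{dist}(g(i),\mathbb Z)\ge d$ for all integers $i$. Moreover,
$$|g''-g_1''|\le2d\kappa/Q^2\le\frac1{10m},\qquad \sup|g'-g_1'|=o(1).$$

Take $b=m$, $v=g(0)-\lfloor g(0)\rfloor$ and $S(t)=1+\{g(mt)-g(0)\}/m$. Then $\frac1{10}\le S''\le\frac12$, and $S'(t)\to-\frac12+\frac t4$ uniformly. So $S$ is allowed in regime (ii), and its hazard converges uniformly. Finally, $\Delta\ge d/m$. ∎

### B.2 Proof of Theorem 2

In regime (i), take any fixed null model. In the other regimes, take $S_0=S_1=S$ and the grids from Lemma 4, with $n_0=\lfloor n/2\rfloor$ and no censoring before time $1$.

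(b) If $m=o(n^\gamma)$, Lemma 4 gives $\sqrt n\Delta\to\infty$ in probability. Under both hypotheses, $\|\hat S_j-S\|=O_P(n^{-1/2})$. With probability tending to one, both curves therefore have exactly the pixels of $S$.

(a) By Lemma 4, there is $c_0>0$ such that $\Pr(\sqrt n\Delta\ge c_0)\ge\frac12$ for large $n$. We construct two events that give the same plot but opposite log-rank decisions. Probabilities are computed under the null.

Let $\mathcal F$ be generated by the grid and the records up to time $\frac12$. On $[\frac12,1]$, put $B_j^+=B_j-B_j(\frac12)$ and $f(t)=c_0(t-\frac12)$. Let
$$I_\infty=\lim I(1),\qquad \mu=\lim\int_{1/2}^1\rho\,df>0.$$
For a small fixed $\epsilon>0$, define
$$\mathcal E=\Big\{\sqrt n\Delta\ge c_0,\quad \max_j|B_j(\tfrac12)|<\epsilon,\quad \Big|\int_0^{1/2}\rho\,dB-z\sqrt{I_\infty}\Big|<\epsilon\Big\}\in\mathcal F,$$
$$\mathcal E^\pm=\Big\{\sup_{[1/2,1]}|B_0^+|<\epsilon,\quad \sup_{[1/2,1]}|B_1^+\mp f|<\epsilon\Big\}.$$

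The vector $(B_0(\frac12),B_1(\frac12),\int_0^{1/2}\rho\,dB)$ has a Gaussian limit. That limit is non-degenerate, because the limit of $\rho$ is strictly decreasing. The grid is independent of the records, so $\liminf\Pr(\mathcal E)>0$.

Given $\mathcal F$, the subjects still at risk are independent, and their number in group $j$ is $n\{y_j(\frac12+)+o_P(1)\}$. The martingale central limit theorem therefore applies conditionally. The conditional law of $(B_0^+,B_1^+)$ converges in probability to that of two independent Brownian motions with continuous, strictly increasing, deterministic clocks. Wiener measure gives positive mass to every uniform ball around a continuous function starting at zero. Hence $\Pr(\mathcal E^\pm\mid\mathcal F)\ge c$ with probability tending to one.

Since $\rho$ is monotone and bounded, integration by parts shows that, for $\epsilon$ small and $n$ large, on $\mathcal E\cap\mathcal E^\pm$,
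$$\max_j\sup_{[1/2,1]}|B_j|\le\frac{3c_0}4,\qquad \pm\Big(\int_0^1\rho\,dB-z\sqrt{I_\infty}\Big)\ge\frac\mu2. \tag{B.1}$$
By (A.1), both curves then have the pixels of $S$ after time $\frac12$, outside an event of vanishing probability.

Let $\phi_n^\circ$ be the value of the test when all columns after time $\frac12$ are replaced by those of $S$. This variable is $\mathcal F$-measurable. Therefore, for large $n$,
$$\begin{aligned}&E_0\big[(1-\phi_n)1_{\mathcal E\cap\mathcal E^+}+\phi_n1_{\mathcal E\cap\mathcal E^-}\big]\\&\quad=E_0\big[1_{\mathcal E}\{(1-\phi_n^\circ)\Pr(\mathcal E^+\mid\mathcal F)+\phi_n^\circ\Pr(\mathcal E^-\mid\mathcal F)\}\big]+o(1)\ \ge\ c.\end{aligned} \tag{B.2}$$

Put $k=\exp(hz\sqrt{I_\infty}-h^2I_\infty/2)$ and $\phi_n^*=1\{\mathcal L_h>k\}$. By (A.3), (A.4) and contiguity, $\phi_n^*$ has limiting level $\alpha$ and the limiting power of the log-rank test. Now
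$$E_h(\phi_n^*-\phi_n)=E_0[(\phi_n^*-\phi_n)(\mathcal L_h-k)]+kE_0(\phi_n^*-\phi_n).$$
The last term has non-negative lower limit, and the first integrand is non-negative. By (A.4) and (B.1), $\pm(\mathcal L_h-k)\ge c$ on $\mathcal E\cap\mathcal E^\pm$, outside an event of vanishing probability. So (B.2) bounds the first term away from zero. ∎

### B.3 Proof of necessity in Theorem 1

If $m/n^\gamma$ does not tend to infinity, it is bounded along a subsequence. Suppose that the plot were lossless. Then the test $1\{\tilde U(1)>z\,|\tilde I(1)|^{1/2}\}$ would agree with the log-rank test with null probability tending to one. By contiguity, it would have the same limiting power. This contradicts Theorem 2(a) along the subsequence. ∎

## Appendix C. Hazard ratios and digitization errors

### C.1 Proof of Theorem 3(a)

Here $L=m^3/n$, and the errors may be zero. The moment assumption gives $\max_{j,i}|\varepsilon_{j,i}|=O_P(m^{1/4})$. Hence $\bar S_j=S_j+O_P(r)$. For bounded deterministic weights, summing variances over the groups gives
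$$\frac{\sqrt n}m\max_G\Big|\frac1{|G|}\sum_{i\in G}a_i\varepsilon_{j,i}\Big|=O_P(\ell L^{-1/2})=O_P(r). \tag{C.1}$$
Along local sequences, (A.7) and (C.1) with $a_i=1$ yield $\tilde D=D_n+O_P(r)$. The argument of Section A.5 then shows that the plot is lossless.

Now take a proportional sequence. At each column, Taylor expansion gives
$$-\log\bar S_j=-\log\hat S_j+\frac{\psi(b\hat S_j+v)-\varepsilon_{j,i}}{bS_j}+O_P(m^{-3/2}+m^{-3/4}n^{-1/2}).$$
The remainder is $O_P(r/\sqrt n)$, uniformly in $i$. Apply (A.7) and (C.1) with $S=S_j$ and $a_i=1/S_j(t_i)$. Together with (A.1) and (A.2), they give
$$\bar\Lambda_j=\operatorname{av}\Lambda_j+n^{-1/2}\{B_j+O_P(r)\}.$$

Since $\operatorname{av}\Lambda_1=\theta\operatorname{av}\Lambda_0$ exactly, the bias from averaging cancels. Hence $\tilde\theta-\theta=O_P(n^{-1/2})$, and
$$\tilde W=B+\Gamma+O_P(r),\qquad \Gamma=-\sqrt n(\tilde\theta/\theta-1)\Lambda_1.$$
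Lemma 3 gives $\tilde I(1)=I(1)+o_P(1)$ and
$$\tilde U(1)=\int_0^1\rho\,dB-\sqrt n(\tilde\theta/\theta-1)I(1)+o_P(1).$$
Substituting in (4), we obtain
$$\sqrt n(\tilde\beta-\log\theta)=\frac1{I(1)}\int_0^1\rho\,dB+o_P(1). \tag{C.2}$$

By Lenglart's inequality, the normalized Cox score at $\log\theta$ is
$$n^{-1/2}\int_0^1\frac{Y_0\,dM_1-\theta Y_1\,dM_0}{Y_0+\theta Y_1}=\int_0^1\rho\,dB+o_P(1).$$
The observed information divided by $n$ equals $I(1)+o_P(1)$, uniformly on shrinking neighbourhoods of $\log\theta$. The log partial likelihood is concave, so $\hat\beta$ also satisfies (C.2), and $n\,\widehat{\mathrm{se}}^2=1/I(1)+o_P(1)$. ∎

### C.2 Proof of Theorem 3(b) and (c)

Take $n_0=\lfloor n/2\rfloor$ and no censoring before time $1$. We place a prior on $S_0$. Let $\xi_1,\dots,\xi_m$ be independent with the symmetric triangular density on $[-\frac14,\frac14]$. Put
$$S_0(0)=1,\qquad S_0(t_i)=s_i=1-\frac{i+\xi_i}{4m},$$
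and interpolate linearly. Let $S_1=S_0^\theta$, with $\theta\in[\theta_0,\theta_0+\eta]$. We take $\theta_0=2$ for (b) and $\theta_0=1$ for (c).

Choose $\eta$ such that $\eta\sqrt n\to\infty$, while $m^3\eta^2\log n\to0$ for (b) and $m^3\eta^2\to0$ for (c). Put $\delta=m\eta$, which tends to zero. All these models satisfy (1) with a common constant.

We may write $\hat S_j(t_i)=F_j(S_j(t_i))$, where $F_j$ is the empirical distribution function of $n_j$ uniform variables independent of the prior and the grid. Extend it by $F_j(s)=s$ for $s\ge1$. We condition on $(F_0,F_1,b,v)$, whose law does not depend on $\theta$. We may assume that $|F_j(s)-s|\le\eta$ for all $s$, since this event has probability tending to one.

Conditionally, the columns are independent. Put $u_k=(k-v)/b$. Then
$$R_{0,i}\ge k\iff s_i\ge F_0^{-1}(u_k),\qquad R_{1,i}\ge k\iff s_i\ge F_1^{-1}(u_k)^{1/\theta}.$$
So $(R_{0,i},R_{1,i})$ records which interval between consecutive breakpoints contains $s_i$. The relevant breakpoints lie within $C\eta$ of $u_k$ or $u_k^{1/\theta_0}$, and they move with bounded speed as $\theta$ varies. The density of $ms_i$ is bounded and Lipschitz, and its support has bounded length. Each column therefore has $O(1)$ possible outcomes, whose probabilities change by $O(\delta)$ as $\theta$ varies.

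*Part (c).* With normal errors, the law of a column is a Gaussian mixture. Its centres lie in a set of bounded diameter, and its weights change by $O(\delta)$. At least one weight exceeds $c$, so the $\chi^2$ divergence between the two laws is $O(\delta^2)$.

The squared Hellinger distance between the conditional laws of the plot is thus $O(m\delta^2)=o(1)$. Hence the prior mixtures for $\theta=1$ and $\theta=e^{1/\sqrt n}$ merge in total variation. The average power is at most $\alpha+o(1)$, and so is the power at some point of the prior's support.

*Part (b).* Put $e_k=\operatorname{dist}(bu_k^2+v,\mathbb Z)$. For column $i$, let $e$ be the smallest $e_k$ among the $k$ with $|u_k-1+i/(4m)|\le2/m$. The squared Hellinger distance between the laws of that column at $\theta=2$ and $\theta=2+\eta$ is always at most $C\delta$.

Suppose that $e\ge C'\delta$, with $C'$ large. Then, for every $\theta$ in the range, each interval meeting the support of $s_i$ has length at least $ce/m$. If a bounded Lipschitz density $\varphi$ gives mass $p$ to an interval of length at least $ce$, then each endpoint $x$ satisfies
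$$p\ge c\,\varphi(x)\min\{e,\varphi(x)\},\qquad\text{and hence}\qquad\varphi(x)^2\le Cp/e.$$
Each outcome probability therefore satisfies $|dp/d\theta|\le Cm\sqrt{p/e}$. Integrating over $\theta$ bounds the squared Hellinger distance by $C\delta^2/e$.

Each $k$ is used by $O(1)$ columns. The conditional squared Hellinger distance for the whole plot is thus at most
$$C\sum_k\min(\delta,\delta^2/e_k),$$
where the sum runs over the $O(m)$ integers with $k/b\in[0.7,1.1]$.

For fixed $b$ and $k$, the map $v\mapsto bu_k^2+v$ has derivative $1-2u_k\in[-1.3,-0.3]$ when $m$ is large. Hence $\Pr(e_k\le x\mid b)\le Cx$. The expectation of the sum is therefore at most
$$Cm\delta^2\log(1/\delta)\le Cm^3\eta^2\log n=o(1).$$

The two prior mixtures merge in total variation. Consequently, every estimator errs by at least $\eta/2$, with probability at least $\frac12-o(1)$, at some model in their supports. Since $\eta\sqrt n\to\infty$, this proves (b). ∎
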